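# How Sparse Is Too Sparse? The Dilution Threshold of Gradient Flow in a Spiked Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large simulations of gradient flow in the spiked matrix-tensor model keep only a random subset of the interactions. The accepted rule is that a tensor of order $p\ge3$ in dimension $N$ needs about $N^{p-1}$ entries, since with fewer the loss has very deep localised minima. We prove that on bounded time intervals the threshold is $N(\log N)^{p-1}$ entries. Let each coordinate take part, on average, in $d\ge1$ matrix entries and $d$ tensor entries. If $d\gg(\log N)^{p-1}$, then the loss, the overlap with the signal and the two-time correlation have the same limits at bounded times as in the fully connected model. If $d\ll(\log N)^{p-1}$, the flow collapses onto $N^{o(1)}$ coordinates at an explicit time of order $d/(\log N)^{p-1}$, and stays uncorrelated with the signal for ever after. The collapse occurs at every fixed noise level, even when the flow starts at the signal.

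## 1 Introduction

Gradient methods can succeed on a loss with bad minima if their trajectory stays away from those minima. The spiked matrix-tensor model [2,3] is one of the few settings in which this can be quantified. Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [1] combined the Kac–Rice formula with the dynamical mean-field (CHSCK) equations. They predicted a range of parameters in which gradient flow finds the signal among exponentially many spurious minima.

To test this prediction at large $N$, they diluted the interactions as in [4]. Citing [5], they state a limit to the procedure [1, Appendix C]: with fewer than $N^{p-1}$ tensor entries, the system aligns with a few hyperedges. Folena, Franz and Ricci-Tersenghi [6] use the same rule, with an extra logarithm for Gaussian couplings. The rule comes from comparing energies, so it tells us when deep localised minima exist. Here we ask when gradient flow falls into them.

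The rigorous results we know of do not answer this question. The mean-field limit is proved for fully connected Gaussian spin glasses in [7,8]. Universality with respect to the couplings is known for dynamics driven by a matrix [9,10,11]. For spherical tensor models it is known for the free energy, under moment conditions that exclude dominant localised states [12]. Norm bounds for sparse tensors [15,16] take a supremum over all unit vectors, so they cannot separate the trajectory from the localised states.

**The Diluted Model.** Fix $p\ge3$, noise levels $\Delta_2,\Delta_p>0$ and an initial overlap $m_0\in[0,1]$. Let $y,y'$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $z=m_0y+\sqrt{1-m_0^2}\,y'$. The signal and the starting point are
$$v=\sqrt N\,y/\|y\|,\qquad x(0)=\sqrt N\,z/\|z\|.$$
The choice $m_0=0$ is the uniform start.

For $k\in\{2,p\}$, let $E_k$ contain each set of $k$ sites independently with probability $\pi_k=(k-1)!\,d_k/N^{k-1}\le1$. Thus $d_k\ge 1$ is asymptotically the mean degree. Write $x^e=\prod_{i\in e}x_i$. With independent standard Gaussians $g_e$, set
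$$H=H_2+H_p,\qquad H_k(x)=\sum_{e\in E_k}J_e\,x^e,\qquad J_e=\frac{g_e}{\sqrt{d_k\Delta_k}}+\frac{v^e}{d_k\Delta_k}.$$
The loss is $-H/N$. For $\pi_2=\pi_p=1$ and $\sigma=x/\sqrt N$, it is the loss of [1]. For smaller $\pi_k$ it is the same multilinear loss on the retained entries, rescaled to keep the strengths of the signal and the noise. Gradient flow on the sphere $\|x\|^2=N$ is
$$\dot x=F(x):=\nabla H(x)-\mu x,\qquad \mu=\langle x,\nabla H(x)\rangle/N. \tag{1}$$
We follow the observables
$$\ell_N(t)=-H(x(t))/N,\qquad m_N(t)=\langle x(t),v\rangle/N,\qquad C_N(t,t')=\langle x(t),x(t')\rangle/N.$$
We write $a\gg b$ for $a/b\to\infty$, and "whp" for "with probability tending to one". Constants may depend on $p,\Delta_2,\Delta_p,m_0$.

**Main Contributions.** The first result shows that a nearly linear number of interactions reproduces the fully connected dynamics.

**Theorem 1.** *Suppose that $d_2\gg\log N$ and $d_p\gg(\log N)^{p-1}$. For every fixed $T$, the functions $\ell_N,m_N,C_N$ converge in probability, uniformly over times in $[0,T]$, to deterministic limits. These limits do not depend on $d_2,d_p$, and so equal those of the fully connected model. Moreover, whp $\sup_{t\le T}\|x(t)\|_\infty\le C_T\sqrt{\log N}$.*

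These limits are the objects described by the CHSCK equations, although the proof does not use those equations. Any property of the limiting overlap, such as whether a small $m_0$ grows, is therefore unaffected by the dilution.

The second result is the matching lower bound. Define
$$\chi=\max_{0\le\theta\le\pi/2}\cos^p\!\theta\,\Big(m_0\cos\theta+\sqrt{1-m_0^2}\,\sin\theta\Big)^{p-2},\qquad s_*=\frac{p^{p-1}}{(p-2)\chi},\qquad t_c=\frac{s_*\Delta_p\,d_p}{(2\log N)^{p-1}}. \tag{2}$$

**Theorem 2.** *Suppose that $1\le d_p\ll(\log N)^{p-1}$ and $\min(d_p,\log N)\le d_2\le(\log N)^{O(1)}$. For every $\varepsilon>0$, the following hold whp.*

*(i) For all $t\le(1-\varepsilon)t_c$, we have $\|x(t)\|_\infty\le C_\varepsilon\sqrt{\log N}$ and $\|x(t)-x(0)\|\le\varepsilon\sqrt N$.*

*(ii) For all $t\ge(1+\varepsilon)t_c$,*
$$\ell_N(t)\le-N^{p/2-1-\varepsilon},\qquad \|x(t)\|_1\le N^{1/2+\varepsilon},\qquad |m_N(t)|\le N^{-1/2+\varepsilon}.$$

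In (ii), the largest $N^{3\varepsilon}$ coordinates carry all but a vanishing fraction of $\|x\|^2$. For $p=3$ and a uniform start, $t_c=4\sqrt3\,\Delta_3d_3/(\log N)^2$.

When $d_2=d_p$, the two theorems place the threshold at $N(\log N)^{p-1}$ entries. They do not cover the window $d_p\asymp(\log N)^{p-1}$. Theorem 1 also makes no claim about times that grow with $N$, or about the final configuration at fixed $N$.

## 2 Probing the Diluted Landscape

Put $D_k=\max\{d_k,(\log N)^{k-1}\}$ and $\Lambda_k=D_k/d_k$. Chernoff bounds and Gaussian concentration of the $\ell^{2k-2}$ norm give the following whp.

- **(T1)** Every site lies in at most $C(d_k+\log N)$ edges of $E_k$. If $d_k\gg\log N$, every site lies in $(1+o(1))d_k$ of them.
- **(T2)** Every pair of sites lies in at most $5$ edges of $E_k$ if $d_k\le\sqrt N$, and in at most $d_kN^{-1/4}$ otherwise.
- **(T3)** We have $\max_e|g_e|\le C\sqrt{\log N}$, and $\sum_{e\in E_k,\,e\ni i}|g_e|^{2k-2}\le CD_k$ for every $i$.

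**The deep minima:** At polylogarithmic degrees, the global minima are localised and uninformative on both sides of the threshold.

**Lemma 1.** *Let $1\le d_2,d_p\le(\log N)^{O(1)}$ and $0<a<1/4$. Whp, every solution of (1) on the sphere with $H(x(t_0))\ge N^{p/2-a}$ satisfies*
$$\|x(t)\|_1\le N^{1/2+a+o(1)},\qquad |m_N(t)|\le N^{-1/2+a+o(1)}\qquad\text{for all }t\ge t_0+N^{-1/5}.$$
*The minimum of the loss is $-N^{p/2-1+o(1)}$, and every global minimiser has overlap at most $N^{-1/2+o(1)}$ in absolute value.*

*Proof.* The degrees, the couplings and $\|v\|_\infty$ are at most polylogarithmic. Hence, everywhere on the sphere,
$$|H_2|\le N^{1+o(1)},\qquad |H_p|\le N^{p/2+o(1)},\qquad \|\nabla H\|_1\le N^{(p-1)/2+o(1)}.$$
Since $H$ increases along the flow, $N\mu=pH-(p-2)H_2\ge N^{p/2-a}$ after time $t_0$. Integrating $\frac{d}{dt}\|x\|_1\le-\mu\|x\|_1+\|\nabla H\|_1$ gives the first bound. The second follows from $|m_N|\le\|v\|_\infty\|x\|_1/N$.

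Whp some $e\in E_p$ has $|J_e|\ge(d_p\Delta_p)^{-1/2}$. Placing the entries $\pm\sqrt{N/p}$ on $e$, with suitable signs, gives $H\ge N^{p/2-o(1)}$. Now apply the first part to the constant trajectory at a global minimiser. ∎

**The curvature away from them:** Let $q=30p$, and define
$$[x]_k=\max_i\Big(\frac1{D_k}\sum_{e\in E_k,\,e\ni i}\ \sum_{j\in e\setminus i}|x_j|^{2k-2}\Big)^{\frac1{2k-2}},\qquad [x]=\max\big\{N^{-1/q}\|x\|_q,\ [x]_2,\ [x]_p\big\}.$$
This norm is monotone in each $|x_j|$. By (T2),
$$\|x\|/\sqrt N\le[x]\le\eta_N\|x\|/\sqrt{\log N}, \tag{3}$$
where $\eta_N\le C$ always, and $\eta_N\to0$ under the hypotheses of Theorem 1. This is where the exponent $p-1$ enters.

**Proposition 2.** *Let $G_k(x)=\sum_{e\in E_k}g_ex^e$. Whp, for all $x\in\mathbb R^N$,*
$$\|\nabla^2G_k(x)\|_{\rm op}\le C\sqrt{D_k}\,[x]^{k-2}.$$

The proof is in Appendix A. It extends the light and heavy decomposition of Kahn and Szemerédi [13,14]. The bound will be exponentiated in Grönwall's inequality, so it matters that no logarithm is lost.

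Say that a multilinear map $\mathcal B$ with values in $\mathbb R^N$ has *size* $\Lambda$ if
$$\|\mathcal B(u^1,\dots,u^n)\|\le\Lambda\|u^a\|\prod_{b\ne a}[u^b]\qquad\text{for every }a.$$

**Lemma 3.** *Assume the conclusion of Proposition 2.*

*(a) The noise part of $\nabla H_k$ is a multilinear map of size $C\sqrt{\Lambda_k}$ evaluated at $(x,\dots,x)$. Replacing $g$ by $g'$ changes its value at $(u^1,\dots,u^{k-1})$ by at most $C\sqrt{\Lambda_k}\,\|g-g'\|\prod_a[u^a]$.*

*(b) The signal part is a multilinear map of size $C\Lambda_k$ evaluated at $(v,\dots,v,x,\dots,x)$. For this map, $[\,\cdot\,]$ may be replaced by $[\,\cdot\,]_k$.*

*Proof.* Consider a product of entries of $2k-2$ vectors, all located on $e\setminus i$. By Hölder's inequality, its sum over the edges $e\ni i$ is at most $CD_k$ times the product of the seminorms $[\,\cdot\,]_k$. Call this the local bound.

The first claim in (a) is Proposition 2 after polarisation. The second follows from Cauchy–Schwarz over $e\ni i$ and the local bound.

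For (b), pair the map with a test vector. This gives a sum over ordered edges with two vectors at each of the $k$ positions. Two of these $2k$ vectors, say $u$ and $u'$, are to be measured in Euclidean norm. If they share a position, apply the local bound at that position. Otherwise, split each term into two factors with one entry from each position, so that $u$ and $u'$ lie in different factors. Apply Cauchy–Schwarz, and then the local bound at the positions of $u$ and $u'$. ∎

## 3 Probing the Diluted Dynamics

### 3.1 Delocalisation from Gaussian Concentration

We want to show that the flow stays where $[x]$ is bounded. Statements of this kind are often proved by leave-one-out arguments [17]. We use a symmetry and Gaussian concentration.

Condition on hypergraphs that satisfy (T1) and (T2), and for which (T3) and Proposition 2 hold with conditional probability $1-o(1)$. The remaining randomness is the standard Gaussian vector $\omega=(y,y',g)$. The isometry
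$$\omega\mapsto\omega^-=\big(-y,\,-y',\,((-1)^{|e|}g_e)_e\big)$$
sends $x(t)$ to $-x(t)$. Call an event *symmetric* if it is invariant under this map. Call $X$ *odd* if $X(\omega^-)=-X(\omega)$. Lipschitz constants of random vectors refer to their dependence on $\omega$, in Euclidean norms.

**Lemma 4.** *Let $\Omega$ be symmetric, and let $X:\Omega\to\mathbb R^N$ be odd and $\lambda$-Lipschitz. Outside a symmetric event of probability at most $N^{-5}$, we have $\|X\|_\infty\le C\lambda\sqrt{\log N}$, $[X]\le C\lambda$, and*
$$[X]\le C_*\max_j\big(\mathbb E|X_j|^q1_\Omega\big)^{1/q}+C\lambda\big(\eta_N+\mathbb P(\Omega^c)^{1/(2q)}\big). \tag{4}$$
*The constants depend only on $p$.*

*Proof.* Extend $X$ to all $\omega$ by Kirszbraun's theorem, and take the odd part of the extension. Each coordinate is then centred and $\lambda$-Lipschitz. Gaussian concentration gives the bound on $\|X\|_\infty$, and also $\|X_j\|_{L^{2q}}\le C\lambda$.

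The norm $[\,\cdot\,]$ is a maximum of $2N+1$ seminorms. By Jensen's inequality and (T1), each has mean at most $C_*\max_j\|X_j\|_{L^q}$ when evaluated at $X$. By (3), each is $\lambda\eta_N/\sqrt{\log N}$-Lipschitz in $\omega$. Concentration and a union bound give
$$[X]\le C_*\max_j\|X_j\|_{L^q}+C\lambda\eta_N\le C\lambda.$$
Applying Cauchy–Schwarz on $\Omega^c$ gives (4). ∎

Let $\Omega_0$ be the symmetric event on which (T3) and Proposition 2 hold, $\|y\|,\|z\|\ge\sqrt N/2$, and $[v],[x(0)]\le C$. By Lemma 4, its probability tends to one. On $\Omega_0$, both $v$ and $x(0)$ are $C$-Lipschitz.

### 3.2 Mean-Field Behaviour above the Threshold

The simple bound $[X]\le C\lambda$ leads to a circle, because the Lipschitz constant of the flow depends on a bound for $[x]$. To break it, we use (4) together with the exact moments of the Euler scheme
$$x^{(0)}=x(0),\qquad x^{(n+1)}=x^{(n)}+hF(x^{(n)}).$$

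**Lemma 5.** *Assume the hypotheses of Theorem 1, and fix $h,n,n'$. Conditionally on hypergraphs satisfying (T1) and (T2), the quantities $H(x^{(n)})/N$, $\langle x^{(n)},v\rangle/N$ and $\langle x^{(n)},x^{(n')}\rangle/N$ converge in $L^2$ to constants. These constants do not depend on the hypergraphs or on $d_2,d_p$. If $r_n=\lim\|x^{(n)}\|^2/N$, then uniformly in $j$,*
$$\mathbb E\,(x^{(n)}_j)^q\to(q-1)!!\;r_n^{q/2}.$$

The proof counts trees, as in [10], and is in Appendix B.

*Proof of Theorem 1.* Here $\Lambda_2=\Lambda_p=1$. Put $M=C_*\big(2((q-1)!!)^{1/q}+1\big)$. Let $\Pi$ be the Euclidean projection onto the convex set $\mathcal K=\{x:[x]\le2M\}$. Constants below may depend on $T$ but not on $h$.

By Lemma 3 and $\|x\|\le\sqrt N[x]$, the field $F$ is a sum of multilinear maps of bounded size. This includes the term $\mu x$. So for $\omega,\omega'\in\Omega_0$ and $x,x'\in\mathcal K$,
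$$\|F_\omega(x)\|\le C\sqrt N,\qquad \|F_\omega(x)-F_{\omega'}(x')\|\le C\big(\|x-x'\|+\|\omega-\omega'\|\big).$$

Let $X(t)$ solve $\dot X=F(\Pi X)$ with $X(0)=x(0)$. Let $X^{(n)}$ be its Euler scheme, with a small step $h$ dividing $T$. All these vectors are odd. By Grönwall's inequality, on $\Omega_0$:

- $X(t)$ and $X^{(n)}$ are $C$-Lipschitz;
- $X(t)-X(t')$ is $C|t-t'|$-Lipschitz;
- $\|X(t)-X^{(n)}\|\le Ch\sqrt N$ whenever $|t-nh|\le h$.

Apply Lemma 4 on a time grid of mesh $1/N$. Between grid points, $X$ moves by $O(N^{-1/2})$ in Euclidean norm. So whp, for all $t,t'\le T$ with $|t-t'|\le h$,
$$\|X(t)\|_\infty\le C\sqrt{\log N},\qquad [X(t)-X(t')]\le Ch. \tag{5}$$

Define $\lambda_0=0$ and $\lambda_{n+1}=\lambda_n+C_1h(\lambda_n+h)$, for a large constant $C_1$. Then $\lambda_n\le he^{C_1T}$ for $n\le T/h$. We prove by induction that there is a symmetric event $\Omega_n$, of probability $1-o(1)$, on which:

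1. $X(t)\in\mathcal K$ for $t<nh$, and $X^{(l)}\in\mathcal K$ for $l<n$;
2. $Y_n=X(nh)-X^{(n)}$ is $\lambda_n$-Lipschitz.

Both statements are trivial for $n=0$. Assume them for $n$. The projection has not yet acted, so $X(nh)=x(nh)$ and $X^{(n)}=x^{(n)}$. Hence $\|x^{(n)}\|\le2\sqrt N$ for small $h$, and $r_n\le4$. Lemma 5 and (4) now give $[X^{(n)}]\le M$ whp. Lemma 4 also gives $[Y_n]\le C\lambda_n$ whp. Let $\Omega_{n+1}$ be the part of $\Omega_n$ on which these two bounds and (5) hold.

For $t\in[nh,(n+1)h]$, put $W=X(t)-X^{(n)}$. On $\Omega_{n+1}$, both $[W]$ and the Lipschitz constant of $W$ are at most $C(\lambda_n+h)$. For small $h$ this is less than $M$, which proves statement 1. Consequently,
$$Y_{n+1}=Y_n+\int_{nh}^{(n+1)h}\big(F(X(t))-F(X^{(n)})\big)\,dt.$$
The integrand is a sum of multilinear terms with one argument equal to $W$. The other arguments have bounded norm $[\,\cdot\,]$ and bounded Lipschitz constant. Changing the arguments and $g$ one at a time shows that the integrand is $C_1(\lambda_n+h)$-Lipschitz. This proves statement 2.

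So whp $x(t)=X(t)\in\mathcal K$ on $[0,T]$, and (5) gives the bound on $\|x(t)\|_\infty$. On $\mathcal K$, the three observables are $C/\sqrt N$-Lipschitz functions of the configurations. By Lemma 5, they are therefore whp uniformly within $Ch$ of deterministic step functions that do not depend on $d_2,d_p$. This holds for all small $h$. The step functions are thus uniformly Cauchy as $h\to0$, and their limits are the claimed limits. ∎

### 3.3 Collapse below the Threshold

The collapse starts on an edge where the signal and the starting point both have entries of order $\sqrt{\log N}$. If this edge were isolated, and its entries were equal to a common value $u$, they would solve $\dot u=J_eu^{p-1}$. The earliest blow-up time that Gaussian tails allow among $N^{1+o(1)}$ edges is $t_c$.

The proof of Theorem 2, in Appendix C, must show that the rest of the system can neither advance nor stop this blow-up. It rests on the following elementary lemma, in the spirit of Levine's blow-up criterion [18].

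**Lemma 6.** *Let $V$ be a homogeneous polynomial of degree $p$, in any dimension. Suppose that $\zeta'=\nabla V(\zeta)+f$ on an interval of length at most $\bar s$, with $\|\zeta(0)\|\le2$ and $\int\|f\|^2\le F_0^2$. There are $K_1,c>0$, depending only on $p,\bar s,F_0$, such that $V(\zeta)\ge c\|\zeta\|^p$ whenever $\|\zeta\|\ge K_1$.*

*Proof.* Put $r=\|\zeta\|$ and $u=V(\zeta/r)$. Let $G$ be the spherical gradient of $V$ at $\zeta/r$. Then
$$r'=pu\,r^{p-1}+\langle f,\zeta/r\rangle,\qquad u'=r^{p-2}\|G\|^2+\langle G,f\rangle/r\ge-\frac{\|f\|^2}{4r^p}. \tag{6}$$
Take $K_1>4+4F_0\sqrt{\bar s}$, and suppose that $r(s)\ge K_1$. After its last visit to $K_1/2$ before time $s$, the function $r$ crosses $[K_1/2,K_1]$. By the first identity, $u\ge K_1^{2-p}/(4p\bar s)$ at some moment of this crossing. By the second, $u$ then loses at most $2^pF_0^2K_1^{-p}$ before time $s$. For large $K_1$, this is less than half of the preceding lower bound. ∎

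## Appendix A. Proof of the Hessian Bound

We prove Proposition 2, dropping the index $k$ from $D_k,\pi_k,E_k$. By homogeneity, it suffices to show that
$$\Big|\sum_{e\in E}g_e\sum_{i\ne j\in e}c_{eij}\Big|\le CN,\qquad c_{eij}=u_iu_j\,x^{e\setminus\{i,j\}}/\sqrt D,$$
whenever $\|u\|^2\le N$ and $[x]\le1$. The sum is affine in each coordinate of $(u,x)$. We may therefore round each coordinate up or down to an integer without decreasing its absolute value. After rounding,
$$\|u\|^2\le4N,\qquad\|x\|^2\le4N,\qquad\|x\|_q^q\le2^qN,\qquad[x]\le C.$$
At most $e^{CN}$ pairs of integer vectors satisfy the first two bounds.

**Light terms.** Let $c_e$ be the sum of those $c_{eij}$ with $|c_{eij}|\le1$. Then $|c_e|\le k^2$. Summing over all $k$-sets, $\pi\sum_ec_e^2\le C\pi N^k/D\le CN$. Hence
$$\mathbb E\exp\Big(\pm\sum_{e\in E}g_ec_e\Big)=\prod_e\big(1+\pi(e^{c_e^2/2}-1)\big)\le e^{CN}.$$
By a union bound, whp the light terms contribute at most $CN$ for all $(u,x)$.

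**Heavy terms.** By symmetry, consider only triples $f=(e,i,j)$ with $e\in E$ and $|u_i|\ge|u_j|$. Put
$$a_f=\max\big\{1,\ |g_e|,\ |x_l|:l\in e\setminus\{i,j\}\big\}^{k-1},\qquad t_f=a_f|u_iu_j|/\sqrt D.$$
Then $t_f\ge|g_ec_f|$ and $t_f\ge|c_f|$. So it is enough to prove that $\sum_{f:\,t_f>1}t_f\le CN$. Three cases cover all such triples.

*Case 1: $t_f>u_j^2$.* Here $|u_j|<a_f|u_i|/\sqrt D$, so $t_f\le a_f^2u_i^2/D$. For fixed $i$, the sum of the $a_f^2$ is at most $CD$, by (T1), (T3) and $[x]\le C$. The total is at most $C\|u\|^2$.

*Case 2: $1<t_f\le a_f^4$.* Fix a power of two $a\ge1$, and consider the triples with $a\le a_f<2a$. Only $a\le CN^{1/30}$ can occur. Put
$$w_l=\lfloor|u_l|/a^5\rfloor,\qquad I=\{l:|x_l|^{k-1}\ge a\}.$$
Then $\|w\|_1\le\|w\|^2\le4Na^{-10}$ and $|I|\le CNa^{-30}$. So $(w,I)$ takes at most $\exp(CNa^{-5})$ values.

Our triples satisfy $(w_i+1)(w_j+1)>\sqrt D/(2a^{11})$. By Markov's inequality, this holds for at most $CN^2a^{22}/D$ pairs $(i,j)$. If $a\ge2$, then in addition $|g_e|^{k-1}\ge a$ or $e\setminus\{i,j\}$ meets $I$. For fixed $(w,I)$, the number of edges of $E$ with these properties is a sum of independent indicators. Its mean is at most
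$$C\pi N^{k-2}a^{-30}\cdot N^2a^{22}/D\le CNa^{-8}.$$
By Chernoff's inequality and a union bound, whp this number is at most $CNa^{-5}$ for all $(w,I)$ and all $a$. Here we use $Na^{-5}\ge cN^{5/6}$. The total contribution is at most $C\sum_aa^4\cdot Na^{-5}\le CN$.

*Case 3: $a_f^4<t_f\le u_j^2$.* Let $\psi(n)=n\log(eN/n)$. For sets $V'\subseteq V$, let $n(V',V)$ count the edges that contain distinct sites $i\in V'$ and $j\in V$. Whp, for all such sets and all $\theta>1$,
$$n(V',V)\log\theta\le C\theta D|V'||V|/N+4\psi(|V|). \tag{7}$$
Indeed, $\mathbb E\,\theta^{n(V',V)}\le\exp(C\theta D|V'||V|/N)$. The best $\theta$ depends only on the sets, so (7) fails for a given pair with probability at most $e^{-4\psi(|V|)}$. There are at most $e^{2\psi(n)}$ pairs with $|V|=n\ge1$, and $\psi(n)\ge\log N$. A union bound proves (7).

Now fix powers of two $B,t\ge1$, and consider the triples with $B\le|u_j|<2B$ and $t\le t_f<2t$. Then $t<4B^2$ and $|u_iu_j|\ge\sqrt D\,t^{3/4}$. So $j$ lies in $V_B=\{l:|u_l|\ge B\}$, and $i$ lies in a subset of $V_B$ of size at most $16NB^2/(Dt^{3/2})$. By (7) with $\theta=2t^{1/4}$, the number of these triples is at most
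$$CB^2|V_B|\,t^{-5/4}+C\psi(|V_B|)/\log(2t).$$
Multiplying by $2t$ and summing over $t$ gives at most $CB^2\big(|V_B|+\psi(|V_B|)/\log(2B)\big)$. Treating $n\ge N/B^4$ and $n<N/B^4$ separately shows that $\psi(n)\le Cn\log(2B)+CN/B^3$. The total is therefore at most $C\sum_B(B^2|V_B|+N/B)\le CN$. ∎

## Appendix B. Tree Expansion of the Euler Scheme

We prove Lemma 5. A *tree* $\mathcal T$ is a finite rooted hypertree with edges of sizes $2$ and $p$. Each edge is marked as noise or signal, and each vertex $u$ carries a polynomial $P_u$ in two variables. Define
$$\mathcal T_j=\sum_\phi\ \prod_{f\text{ noise}}\frac{g_{\phi(f)}}{\sqrt{d_{|f|}}}\ \prod_{f\text{ signal}}\frac1{d_{|f|}}\ \prod_uP_u\big(y_{\phi(u)},y'_{\phi(u)}\big),\qquad\overline{\mathcal T}=\frac1N\sum_l\mathcal T_l.$$
The sum is over maps $\phi$ that send the root to $j$ and each edge $f$ bijectively onto an edge of $E_{|f|}$.

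Multiplying coordinates glues trees at their roots, and applying $\nabla H$ joins trees by a new edge. By induction, $(x_j^{(n)})^q$ is a finite linear combination of products $\mathcal T_j\,\overline{\mathcal T^1}\cdots\overline{\mathcal T^r}$. The three observables have the same form without the factor $\mathcal T_j$. The coefficients are polynomials in $\sqrt N/\|y\|$ and $\sqrt N/\|z\|$. These two factors tend to $1$ in every $L^a$, $a<\infty$. The products have bounded moments by the computation below, so we may replace both factors by $1$.

To compute the expectation of a product, group the maps by the partition of vertices that they induce. Each group consists of the injective embeddings of a quotient hypergraph. After averaging over $g$, a distinct edge of size $k$ in the quotient has weight $1/d_k$ if it comes from exactly one signal edge or from exactly two noise edges. Otherwise its weight is $O(d_k^{-2})$.

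Count the embeddings of each connected component edge by edge, starting from a root.

- An edge with exactly one vertex already placed can be embedded in $(1+o(1))(k-1)!\,d_k$ ways, by (T1) and (T2).
- An edge with at least two vertices already placed can be embedded in $o(d_k)$ ways, by (T2).
- A component that is not pinned at $j$ has $N-O(1)$ positions for its root. This cancels exactly one factor $1/N$.

So the only quotients that survive are hyperforests in which different factors of the product lie in different components. The expectation therefore converges uniformly in $j$. Its limit does not depend on the hypergraphs, and it factorises over the trees. Factorisation gives convergence of each $\overline{\mathcal T}$ to a constant in every $L^a$. This proves the first claim.

It remains to identify the limit of $\mathbb E(x_j^{(n)})^q$, which we may do on the complete hypergraphs. Add the monomials with repeated indices that make the noise isotropic and turn the signal part of $H_k$ into $N(\langle v,x\rangle/N)^k/(k\Delta_k)$. Their coefficients have the same order as the others. Each site lies in only $O(N^{k-2})=o(d_k)$ of them, so they do not change the limits above. In this model the law of $x^{(n)}$ is rotation invariant. Hence
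$$\mathbb E(x_j^{(n)})^q=\big((q-1)!!+o(1)\big)\,\mathbb E\big(\|x^{(n)}\|^2/N\big)^{q/2}\to(q-1)!!\,r_n^{q/2}.\qquad∎$$

## Appendix C. Proof of the Collapse

We prove Theorem 2 with $\varepsilon$ replaced by a constant multiple of $\varepsilon$, which suffices.

Distances and balls $B(l,n)$ refer to the hypergraph $E_2\cup E_p$. By (T1), there is $\nu\ge1$ such that balls of radius one have at most $(\log N)^\nu$ sites. Take $\varepsilon<\min\{1/(25\nu),1/(8q)\}$, and put
$$K=2/\varepsilon,\qquad\bar s=(1+\varepsilon)s_*,\qquad\gamma=1/q,\qquad R=\lceil2\varepsilon\log N/\log\log N\rceil.$$
Then $R!=N^{2\varepsilon+o(1)}$, and balls of radius $3R$ have at most $N^{1/4}$ sites.

A small constant $\delta>0$ is chosen last. Constants $C,c$ may depend on $\varepsilon$ but never on $\delta$. Constants $C_0$ depend on neither. Terms $o(1)$ are taken with $\varepsilon$ and $\delta$ fixed. For a set of sites $I$, we write $\xi_I$ for $\xi$ with the coordinates outside $I$ set to zero.

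### C.1 Rescaling

Let $L=\sqrt{2\log N}$, $\tau=\Delta_pd_p/L^{2p-2}$ and $b=v/L$. Then $t_c=s_*\tau$. The hypotheses imply that $\tau\Lambda_p$ is constant, while $\tau\sqrt{\Lambda_p}\to0$ and $\tau\Lambda_2\to0$.

Put $U_k(\xi)=\tau L^{-2}H_k(L\xi)$. The coefficients of $U_p$ are
$$\kappa_e=b^e+\sqrt\tau\,g_e/L.$$
Write $U_p=U_{\rm s}+U_{\rm n}$ for the corresponding signal and noise parts. By Lemma 3, on $\Omega_0$,
$$\|\nabla^2U_{\rm s}(\xi)\|\le C[L\xi]^{p-2},\qquad\|\nabla^2U_{\rm n}(\xi)\|\le o(1)\,[L\xi]^{p-2},\qquad\|\nabla^2U_2\|=o(1). \tag{8}$$
We abbreviate $|\xi|_*=[L\xi]_p$. Up to constant factors, this is the largest $\ell^{2p-2}$ norm of $\xi$ on the $E_p$-neighbours of a site.

Let $\xi(0)=x(0)/L$, and let $\xi$ solve
$$\xi'=\Phi(\xi):=\nabla U_p(\xi)+\alpha^{p-2}\nabla U_2(\xi),\qquad\alpha=L\|\xi\|/\sqrt N.$$
By homogeneity,
$$x(t)=L\xi(s)/\alpha(s)\qquad\text{at time}\qquad t=\tau\int_0^s\alpha^{p-2}. \tag{9}$$

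### C.2 Geometry of the Large Entries

The *weight* of a set $I$ is $\beta(I)=L^{-2}\sum_{i\in I}(y_i^2+y_i'^2)$. For sets of bounded size, $\mathbb P(\beta(I)\ge u)=N^{-u+o(1)}$. Whp $\|y\|$ and $\|z\|$ are $(1+o(1))\sqrt N$. Then, by the definition of $\chi$,
$$\|b_I\|^2,\ \|\xi_I(0)\|^2\le(1+o(1))\beta(I),\qquad\|b_I\|^p\|\xi_I(0)\|^{p-2}\le(1+o(1))\,\chi\,\beta(I)^{p-1}. \tag{10}$$

Call a site *large* if $|y_i|>\delta L$, and *small* otherwise. Link two large sites if they share an edge of $E_p$. A *cluster* is a connected component of large sites. It is *active* if its weight is at least $1-\varepsilon$. Fix $n_0=\lceil10p/\delta^2\rceil$. The following hold whp.

**(G1)** *Every set of size and diameter at most $n_0$ has weight at most $1+o(1)$.* This is a union bound over $N^{1+o(1)}$ sets. In particular, a cluster has at most $2/\delta^2$ sites, and so does the set of large neighbours of any site.

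**(G2)** *No large site is within distance $n_0$ of a cycle of length at most $n_0$.* A cycle here is a closed alternating sequence of distinct sites and distinct edges, of length at least two. The expected number of short cycles is polylogarithmic, and each site is large with probability at most $2N^{-\delta^2}$.

**(G3)** *There are at most $N^{2\varepsilon}$ active clusters, and their mutual distances exceed $3R$.* Their expected number is at most $N^{\varepsilon+o(1)}$. The expected number of close pairs is at most $N^{5/4-2(1-\varepsilon)+o(1)}$.

**(G4)** *The restriction $b^<$ of $b$ to the small sites satisfies $|b^<|_*\le C_0\sqrt\delta$.* To see this, put $r=2p-2\ge4$ and
$$V_j=\frac{|y_j|^r\,1_{|y_j|\le\delta L}}{4(\delta L)^{r-2}}\le\frac{y_j^2}4.$$
Then $\mathbb Ee^{V_j}\le1+C_0(\delta L)^{2-r}$. Each site has $o(L^r)$ neighbours in $E_p$. Chernoff's inequality and a union bound show that the sum of $|y_j|^r$ over its small neighbours is at most $(o(1)+C_0\delta^{r-2})L^r$. Together with (T2), this gives (G4).

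The *core* of an active cluster $\Gamma$ is the union of $\Gamma$ with all edges of $E_p$ that have at least two sites in $\Gamma$. Call every other edge that meets the core a *boundary edge*. By (G2), a boundary edge meets the core in exactly one site, and boundary edges are disjoint outside the core. Every boundary edge in $E_p$ contains a small site. Each core has at most $2p/\delta^2$ sites, so (G1) applies to it. Let $O$ be the set of sites outside all cores.

### C.3 A Reference Trajectory

We construct a truncated flow that stays regular past the blow-up time. Let $\vartheta_N\to\infty$ slowly. For a constant $M$ specified below, let $\Pi$ be the Euclidean projection onto
$$\mathcal K=\{\xi:\ \|\xi\|_\infty\le K,\ |\xi|_*\le M,\ [L\xi]\le\vartheta_N\}.$$
Let $\bar\xi$ solve $\bar\xi'=\Phi(\tilde\xi)$ on $[0,\bar s]$, where $\tilde\xi=\Pi\bar\xi$ and $\bar\xi(0)=\xi(0)$.

**The noise and the matrix are negligible.** Regard the terms of $L\Phi$ as functions of $(L\xi,\omega)$, for $\xi\in\mathcal K$ and $\omega\in\Omega_0$. By Lemma 3(b), $L\nabla U_{\rm s}$ is Lipschitz with a constant depending only on $M$. By Lemma 3, the maps $L\nabla U_{\rm n}$, $L\nabla U_2$ and $L\alpha^{p-2}\nabla U_2$ are $o(1)$-Lipschitz if $\vartheta_N$ grows slowly enough.

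Grönwall's inequality shows that $L\bar\xi(s)$ has a bounded Lipschitz constant. Hence $L\nabla U_{\rm n}(\tilde\xi(s))$ and $L\nabla U_2(\tilde\xi(s))$ are $o(1)$-Lipschitz. All three vectors are odd. Lemma 4, applied on a grid of mesh $1/N$, gives whp and uniformly in $s\le\bar s$,
$$[L\bar\xi]\le C(M),\qquad\|\Psi\|_\infty+[L\Psi]=o(1)\quad\text{for }\Psi=\nabla U_{\rm n}(\tilde\xi)\text{ and }\Psi=\nabla U_2(\tilde\xi). \tag{11}$$
In particular, $\tilde\alpha=L\|\tilde\xi\|/\sqrt N$ is bounded.

**The projection only clips coordinates.** By Hölder's inequality and (G4), for every site $i$,
$$\partial_iU_{\rm s}(\tilde\xi)=b_i\Bigg(\sum_{\substack{e\in E_p,\ e\ni i\\ \text{all sites of }e\setminus i\text{ large}}}b^{e\setminus i}\,\tilde\xi^{e\setminus i}+O\big(\sqrt\delta\,M^{p-1}\big)\Bigg). \tag{12}$$
By (G1) and (T2), the displayed sum is at most $C_0K^{p-1}$ in absolute value. Once $\delta$ is small in terms of $M$, it follows that $|\partial_iU_{\rm s}(\tilde\xi)|\le C_0K^{p-1}|b_i|$. Integrating and using (11) gives $|\bar\xi|_*\le C_0K^{p-1}$, with $C_0$ independent of $M$. We take this last bound as the definition of $M$.

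Thus $\bar\xi$ satisfies the second and third constraints of $\mathcal K$. Clipping its coordinates to $[-K,K]$ preserves both, so the clipped vector equals $\tilde\xi$. The same estimates give
$$|\bar\xi_i(s)-\xi_i(0)|\le C|b_i|+o(1),\qquad L\|\bar\xi(s)-\xi(0)\|\le C\sqrt{\delta N}. \tag{13}$$
For the second bound, note that the sum in (12) is empty unless $i$ has a large neighbour. Whp there are at most $N^{1-\delta^2+o(1)}$ such sites. From (13) we get $|\tilde\alpha-1|\le C\sqrt\delta$. We also get that $\tilde\xi$ has Euclidean norm at most $C$ on each core.

**Only active clusters are clipped, and only late.** By (13), small sites satisfy $|\bar\xi_i|\le2$. Let $\Gamma$ be a cluster. By (G2), the edges of $E_p$ inside $\Gamma$ form a hyperforest. Its sites can therefore be split into $p$ classes, with one site of each edge in each class. The arithmetic–geometric mean inequality gives
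$$\sum_{e\in E_p,\,e\subseteq\Gamma}|b^e\bar\xi^e|\le\Big(\frac1p\sum_{i\in\Gamma}|b_i\bar\xi_i|\Big)^p\le p^{-p}\|b_\Gamma\|^p\|\bar\xi_\Gamma\|^p.$$
With (11) and (12), this shows that $r=\|\bar\xi_\Gamma\|$ satisfies
$$r'\le p^{1-p}\|b_\Gamma\|^p\,r^{p-1}+C\sqrt\delta.$$
By (10), the solution of the corresponding equation without the last term is at most
$$r(0)\big(1-(1+o(1))\,\beta(\Gamma)^{p-1}s/s_*\big)^{-1/(p-2)}.$$
This is at most $(1+o(1))/\varepsilon$ if $s\le(1-\varepsilon)s_*$. The same bound holds for all $s\le\bar s$ if $\Gamma$ is not active, because $(1+\varepsilon)(1-\varepsilon)^{p-1}\le1-\varepsilon$. For small $\delta$, Grönwall's inequality gives $r<K$ in both cases. We conclude that
$$\xi=\bar\xi=\tilde\xi\quad\text{for }s\le(1-\varepsilon)s_*,\qquad\bar\xi_O=\tilde\xi_O\quad\text{for }s\le\bar s. \tag{14}$$
Together with (9) and (13), this proves part (i).

### C.4 Isolation of the Cores

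Define
$$w=(\xi-\bar\xi)_O,\qquad W=\max_l\|w_{B(l,1)}\|,\qquad\rho=\max\Big\{K_1,\ \max_{\text{cores }S}\|\xi_S\|\Big\},$$
where the constant $K_1>2$ is chosen below. Let $s_1\le\bar s$ be the largest time up to which
$$\rho\le N^{1/2-2\varepsilon},\qquad W\le\rho^\gamma,\qquad\int_0^sW^{2p-2}\le1,\qquad\|w\|\le N^{2\varepsilon}\rho^\gamma. \tag{15}$$
We show that the last three inequalities are strict on $[0,s_1]$. On this interval, (G3), (14) and (15) give
$$[Lw]\le C(1+W),\qquad\|\xi-\tilde\xi\|\le\|w\|+CN^\varepsilon\rho,\qquad\alpha-\tilde\alpha=o(1). \tag{16}$$
The first bound uses $LN^{-1/q}\|w\|\le1$, which holds because $\varepsilon<1/(8q)$.

**Growth of the cores.** On a core $S$ we have $\xi_S'=\nabla V_S(\xi_S)+f$, where
$$V_S(\xi)=\sum_{e\in E_p,\,e\subseteq S}\kappa_e\xi^e,\qquad f_i=\partial_iU_p(\xi_O)+\alpha^{p-2}\partial_iU_2(\xi_O)\quad(i\in S).$$
By Hölder's inequality, $|\partial_iU_{\rm s}(\xi_O)|\le C|b_i|(1+W)^{p-1}$. On the neighbours of $i$, the vector $\xi_O-\tilde\xi$ has Euclidean norm at most $W+C$. So by (8) and (11), the other terms of $f_i$ are $o(1)(1+W)^{p-1}$. Since $\|b_S\|\le2$,
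$$\|f\|\le C(1+W)^{p-1}, \tag{17}$$
with $C$ independent of $K_1$.

By (15), $\int\|f\|^2\le C$, so Lemma 6 applies to every core with the same constants. Choose $K_1$ at least as large as in that lemma. Enlarge it so that $\|f\|\le C\rho^{\gamma(p-1)}\le c\rho^{p-1}$. By (6),
$$\rho'\ge c\rho^{p-1}\qquad\text{for almost every }s\text{ with }\rho>K_1. \tag{18}$$
Hence $\rho$ is nondecreasing, and
$$\int_0^s\rho^{p-2+\gamma}\le C\rho(s)^\gamma,\qquad\int_0^s\rho^{1/2}\le C. \tag{19}$$

**The force exerted by a core.** If $j\in O$ lies in a boundary edge $e\in E_p$, put $A(\xi)_j=\kappa_e\xi^{e\setminus j}$. Put $A(\xi)_j=0$ otherwise. Every such edge contains a small site. So by (G4) and (T3), the coefficients $\kappa_e$ of the boundary edges through a core site have $\ell^{2p-2}$ norm at most $C\sqrt\delta$. By Hölder's inequality, the part of $A(\xi)$ attached to one core $S$ has Euclidean norm at most
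$$C\sqrt\delta\,\|\xi_S\|\,|\xi_O|_*^{p-2}\le C\sqrt\delta\,\rho^{1+\gamma(p-2)}\le C\sqrt\delta\,\rho^{p-2+\gamma}. \tag{20}$$
The final bound holds for $A(\tilde\xi)$ as well.

**The response of the other sites.** On $O$,
$$w'=\big(\nabla U_p(\xi_O)-\nabla U_p(\tilde\xi_O)\big)+\big(A(\xi)-A(\tilde\xi)\big)+\alpha^{p-2}\nabla U_2(\xi-\tilde\xi)+(\alpha^{p-2}-\tilde\alpha^{p-2})\nabla U_2(\tilde\xi). \tag{21}$$
Put $\Theta(s)=C(1+W(s))^{p-2}$. By (15), $\int_0^{s_1}\Theta\le C$.

We first bound $w$ globally. Since $|\alpha-\tilde\alpha|\le L\|\xi-\tilde\xi\|/\sqrt N$, the last two terms of (21) have norm $o(1)\|\xi-\tilde\xi\|$. So (8), (16), (20) and (G3) give
$$\|w'\|\le\Theta\|w\|+CN^\varepsilon\rho^{p-2+\gamma}.$$
By Grönwall's inequality and (19),
$$\|w\|\le CN^\varepsilon\rho^\gamma. \tag{22}$$

Next we bound $w$ locally. Fix a site $l$, and put $Z_n=\|w_{B(l,n)}\|$. By (G3), the ball $B(l,R+1)$ meets at most one core. For $n\le R$, the restrictions to $B(l,n)\cap O$ of the four terms of (21) are bounded as follows.

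- The first depends only on $w_{B(l,n+1)}$. By (8), its norm is at most $\Theta Z_{n+1}$.
- The second has norm at most $C\sqrt\delta\,\rho^{p-2+\gamma}$, by (20).
- The third has norm at most $o(1)(Z_{n+1}+\rho)$.
- By (11) and $|B(l,n)|\le N^{1/4}$, the fourth has norm at most $CLN^{-1/2+2\varepsilon+1/8}\rho=o(\rho)$.

Using (19), and enlarging the constant in $\Theta$, we obtain
$$Z_n(s)\le C\sqrt\delta\,\rho(s)^\gamma+\int_0^s\Theta\,Z_{n+1}.$$
Iterate this inequality $R$ times, as in the proof of the Lieb–Robinson bound [19], and end with (22). Then
$$Z_1\le C\sqrt\delta\,\rho^\gamma+\frac{C^R}{R!}\,CN^\varepsilon\rho^\gamma\le C\sqrt\delta\,\rho^\gamma.$$
Thus $W\le C\sqrt\delta\,\rho^\gamma$. Since $(2p-2)\gamma<1/2$, (19) gives $\int W^{2p-2}\le C\delta$. For small $\delta$, these bounds and (22) make the last three inequalities of (15) strict. Therefore either $s_1=\bar s$ or $\rho(s_1)=N^{1/2-2\varepsilon}$.

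### C.5 The Fastest Edge

Let $\theta$ attain the maximum in (2). Consider the unit vector of $\mathbb R^{2p}$ made of $p$ copies of $(\cos\theta,\sin\theta)/\sqrt p$. For a given edge $e$, the vector $(y_i,y_i')_{i\in e}/L$ lies within $\delta^2/4$ of it with probability at least $N^{-1+c\delta^2}$. Since $d_p\ge1$, whp $E_p$ contains $N^{1-o(1)}$ disjoint edges. So whp such an edge $e$ exists.

Its sites are large and its weight is at least $1-\delta^2/2$. By (G1), all its neighbours outside $e$ are small. Hence $e$ is itself a core. For this core, (G4) improves (17) to $\|f\|\le C\sqrt\delta(1+W)^{p-1}$. Thus $\int_0^{s_1}\|f\|\le C\sqrt\delta$.

With the exact optimal data and $f=0$, the norm $r=\|\xi_e\|$ would solve
$$r'=p^{1-p}\cos^p\!\theta\;r^{p-1},\qquad r(0)=m_0\cos\theta+\sqrt{1-m_0^2}\,\sin\theta.$$
This solution blows up at time $s_*$. Choose $K_2>K_1$ with $K_2^{2-p}<c(p-2)\varepsilon s_*$, where $c$ is the constant in (18). This choice does not depend on $\delta$.

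Suppose that $s_1=\bar s$. By continuous dependence on the coupling, the initial value and the force, $\|\xi_e\|$ reaches $K_2$ before time $s_*$ when $\delta$ is small. Then (18) makes $\rho$ infinite before $\bar s$, which contradicts (15). So $s_1<\bar s$ and $\rho(s_1)=N^{1/2-2\varepsilon}$.

It remains to evaluate the loss at time $s_1$. By Lemma 6, the largest core contributes at least $c\rho^p$ to $U_p$. Every other core contributes either a positive amount or a bounded amount. The coordinates in $O$ are at most $C\rho^\gamma$. So the boundary edges and the edges inside $O$ contribute, in absolute value, at most
$$N^{2\varepsilon+o(1)}\rho^{1+p\gamma}+N^{1+o(1)}\rho^{p\gamma}\le N^{1.1}.$$
Also $|U_2(\xi)|\le N$, whereas $\rho^p\ge N^{1.4}$. Since $\tau^{-1}L^2\to\infty$,
$$H(x)=\tau^{-1}L^2\big(\alpha^{-p}U_p(\xi)+\alpha^{-2}U_2(\xi)\big)\ge N^{p/2-2p\varepsilon}.$$

By (9) and $|\alpha-1|\le C\sqrt\delta$, this happens at a time $t_0\le(1+2\varepsilon)t_c$. The loss never increases afterwards. Finally, $N^{-1/5}=o(t_c)$, so Lemma 1 with $a=2p\varepsilon$ gives the bounds on $\|x(t)\|_1$ and $m_N(t)$ for all $t\ge(1+3\varepsilon)t_c$. This proves part (ii). ∎
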